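# SPARSE NULL-SPACE MATRICES FOR SADDLE POINT SYSTEMS ON GRAPHS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null-space matrix $N=Z_f^TAZ_f$ of a sparse saddle point system is often dense, but its pattern depends on which columns of the constraint matrix $B$ define the fundamental basis $Z_f$. We ask how sparse it can be made. Suppose that $B$ is a gradient matrix with $m$ rows, each with a bounded number of nonzeros, and that $A$ is diagonal and positive. We show that the answer is governed by the number $\Phi$ of nonzeros in the sparsest Cholesky factor of the Schur complement. For a suitable basis, $N$ has a Cholesky factor with $O(\Phi\log^5 m)$ nonzeros, and no basis improves on $\Phi$ by more than a constant factor and an additive term $O(m)$. For planar graphs the upper bound is $O(m\log^5m)$, and the basis can be found in polynomial time. The upper bounds also hold for lowest order Raviart–Thomas mass matrices $A$. Examples show that one logarithm is unavoidable, and that for general sparse $B$ every basis can lose a factor of order $\sqrt m$.

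**Key words.** null-space method, saddle point systems, fill, nested dissection, spanning trees

**AMS subject classifications.** 65F05, 65F08, 65F50, 05C50

## 1. Introduction

This paper concerns the storage needed by the null-space method for the system

$$
\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}\begin{bmatrix}\boldsymbol x\\ \boldsymbol y\end{bmatrix}=\begin{bmatrix}\boldsymbol f\\ \boldsymbol g\end{bmatrix}. \tag{1.1}
$$

Here $B\in\mathbb R^{m\times n}$ has rank $m\ge2$ and no zero column, and $A$ is symmetric and positive definite on $\ker B$. The method selects $m$ independent columns of $B$, which we call a *basis*. After a permutation, $B=[B_1\ B_2]$ with the basis in $B_1$, and (1.1) reduces to a system with the matrix

$$
N=Z_f^TAZ_f,\qquad Z_f=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix}. \tag{1.2}
$$

The usual alternative, for invertible $A$, works with the Schur complement $S=BA^{-1}B^T$; both are surveyed in [6].

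The density of $N$ leads Pestana and Rees [18] to propose four preconditioners in which $N$ is replaced by an approximation. They count the nonzeros of $N$ and $S$ on test problems, and they single out the $\mathcal F$-matrices [22] of Darcy flow and electrical networks as well suited to their approach. For these matrices every spanning tree of the underlying graph gives a basis. This freedom raises a question: *how sparse can $N$ be made by the choice of basis, and how does the best $N$ compare with $S$?*

Write $\operatorname{nnz}(X)$ for the number of nonzeros of a matrix $X$. For symmetric $X$, let $\operatorname{chol}(X)$ be the least number of nonzeros in its symbolic Cholesky factor over all symmetric orderings, so that $\operatorname{nnz}(X)\le2\operatorname{chol}(X)$. Put

$$
\Phi=\operatorname{chol}(|B||B|^T).
$$

We call $B$ a *gradient matrix* if each column has either one nonzero, equal to $\pm1$, or two nonzeros, equal to $1$ and $-1$. If $B$ is a gradient matrix and $A$ is diagonal and positive, then $\Phi=\operatorname{chol}(S)$. If, in addition, each row of $B$ has at most $\Delta$ nonzeros, we prove that

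$$
c\,\Phi\ \le\ m+\min_{B_1}\operatorname{chol}(N)\ \le\ C\,\Phi\log^5m, \tag{1.3}
$$

where $c,C>0$ depend only on $\Delta$. When at most $\Delta$ columns of $B$ have a single nonzero, (1.3) also holds with $\operatorname{nnz}(N)$ in place of $\operatorname{chol}(N)$. Thus, up to logarithms, storing the best null-space matrix costs as much as storing the factorized Schur complement, and factorizing it needs no more room.

Earlier work has mostly addressed the sparsity of $Z_f$ or of $B_1^{-1}$; see, e.g., [7, 19]. Stern and Vavasis [21] used nested dissection to obtain $\operatorname{nnz}(Z_f)=O(m^{3/2})$ for planar graphs, and low-stretch spanning trees [1, 3] give a nearly linear bound for every sparse graph. A sparse $Z_f$ can nevertheless produce a full $N$ (Example 4.1). A direct dissection argument bounds $\operatorname{nnz}(N)$ only by $O(m\sqrt\Phi\log m)$ (Proposition 4.4), which is at least of order $m^{3/2}$.

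Minimizing $\operatorname{nnz}(N)$ for $A=I$ is the *minimum spanning tree cycle intersection* problem of Dubinsky, Massri, and Taubin [9]. It has been solved for graphs with a universal vertex, and general lower bounds are known [8, 9]. We know of no earlier approximation guarantee for it, nor of a connection with fill. The closest result in spirit is that of Kolman [15], who relates the largest number of fundamental cycles through one tree edge to the bisection widths of subgraphs.

Our construction borrows two ideas. One is the petal decomposition of Abraham and Neiman [1], of which we prove the variant that we need. The other is to reweight a graph so that its volume growth is nearly quadratic, which appears in a different setting in the work of Lee [16]. We use the second to make the first control the fundamental cycles in every part of the graph and at every scale.

Section 2 constructs the basis, and section 3 proves the lower bound and derives an approximation algorithm. Section 4 contains examples that mark the limits of these results, and section 5 lists what remains open. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Delta$.

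## 2. A basis with a sparse null-space matrix

In this section and the next, $B$ is a gradient matrix with at most $\Delta$ nonzeros per row.

### 2.1. Graphs and fill

Let $G$ be the multigraph on $\{0,1,\dots,m\}$ whose edges are the columns of $B$, where a column with one nonzero joins its row to the *ground* vertex $0$. This graph is connected because $B$ has full rank. The vertices in $V=\{1,\dots,m\}$ have degree at most $\Delta$, while the degree of the ground is unrestricted. The graph of $|B||B|^T$ is $G_0=G[V]$, with parallel edges merged.

Bases of $B$ are spanning trees $T$ of $G$. The column of $Z_f$ belonging to a nontree edge $e$ is the signed indicator vector of the fundamental cycle $C_e\subseteq T+e$.

We call $A$ *local* if $A_{ef}\ne0$ only when the edges $e$ and $f$ have a common end in $V$. Diagonal matrices are local. So are lowest order Raviart–Thomas mass matrices [4], for which vertices are elements and edges are faces. For local $A$, an entry $N_{ef}$ vanishes unless $C_e$ and $C_f$ share a vertex of $V$.

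The filled graph of any ordering is chordal [20], and chordal graphs are exactly the intersection graphs of subtrees of a tree [12]. Pairwise intersecting subtrees have a common node. We use the following standard count.

**LEMMA 2.1.** *Let $U_1,\dots,U_k$ be subtrees of a rooted tree, and let $\tau_i$ be the top node of $U_i$. If two of the subtrees meet, then the top of one lies in the other. Suppose that $X$ is symmetric and that $X_{ij}=0$ whenever $U_i\cap U_j=\emptyset$. Then elimination in order of decreasing depth of $\tau_i$ creates no fill outside the intersection graph, and the factor has at most $\#\{(i,j):\tau_j\in U_i\}$ nonzeros.*

*Proof.* If $U_i$ and $U_j$ share a node, both tops are ancestors of it, and the deeper top lies in both subtrees. Hence all subtrees that meet $U_j$ and come later in the order contain $\tau_j$, and so meet one another. ∎

### 2.2. Weights from nested dissection

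Let $F$ be the number of nonzeros in the symbolic Cholesky factor of $|B||B|^T$ for some given ordering. If $G_0$ is planar, we may instead take $F=m$. For vertex weights $w$ and a set $K$, write $w(K)=\sum_{v\in K}w(v)$.

**LEMMA 2.2.** *There are integer weights $1\le w(v)\le m$, $v\in V$, such that $w(V)=O(F\log m)$ and, for every $\rho>0$,*

$$
w(K)=O(\rho^2\log m)\quad\text{for each component $K$ of } G_0[\{v:w(v)\le\rho\}]. \tag{2.1}
$$

*Proof.* Let $H$ be the filled graph, and put $\phi(P)=|P|+|E(H[P])|$ for $P\subseteq V$. In the planar case put $\phi(P)=|P|$. In both cases $\phi$ is monotone and superadditive on disjoint sets, and $\phi(V)=F\le m^2$.

Every nonempty $P$ contains a set $\Sigma_P$ with

$$
|\Sigma_P|\le\sqrt{8\phi(P)} \tag{2.2}
$$

such that each component of $G_0[P\setminus\Sigma_P]$ has at most $2|P|/3$ vertices. In the planar case this is the theorem of Lipton and Tarjan [17]. Otherwise we use the fact that the chordal graph $H[P]$ has a clique whose removal leaves components with at most $|P|/2$ vertices [13]. A clique of size $s$ satisfies $s(s+1)/2\le\phi(P)$, which gives (2.2).

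Start from $P=V$ and recurse on the components of $G_0[P\setminus\Sigma_P]$. This gives a tree of *pieces* of depth $O(\log m)$, and every vertex lies in exactly one separator. Put $w(v)=\lceil\sqrt{\phi(P)}\rceil$ for $v\in\Sigma_P$, so that $w(\Sigma_P)\le6\phi(P)$. Pieces of equal depth are disjoint. Superadditivity therefore gives $w(P)=O(\phi(P)\log m)$ for every piece, including $V$.

Now let $K$ be as in (2.1), and let $P$ be the deepest piece containing it. As $K$ is connected, it meets $\Sigma_P$. Hence $\phi(P)\le\rho^2$, and $w(K)\le w(P)=O(\rho^2\log m)$. ∎

### 2.3. Splitting off a petal

Let $\Gamma$ be a connected graph with $M$ edges, some of which are *marked*. A *cluster* is a triple $(Y,a,Q)$ in which $\Gamma[Y]$ is connected, $a\in Y$ is the root, and $Q$ is a shortest path of $\Gamma[Y]$ from $a$ to some vertex, possibly $a$ itself. We write $|Q|$ for the number of edges of $Q$.

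Give the edges of $Q$ cost $2$ and the other edges of $\Gamma[Y]$ cost $3$. Let $\delta(u,z)$ be the least cost of a path from $u$ to $z$ in $\Gamma[Y]$, and put $h(z)=\delta(a,z)$. Note that $Q$ is a cheapest path. The *radius* of the cluster is $\max_Yh$. A spanning tree of $\Gamma[Y]$ is *good* if it contains $Q$ and joins $a$ to each $z$ by at most $h(z)$ edges.

The next lemma adapts the petals of [1]. Its last step is the usual region growing argument [5].

**LEMMA 2.3.** *Let $R>0$, and let $(Y,a,Q)$ be a cluster of radius at most $R$. Suppose that $|Q|\ge R/8$ or that the radius exceeds $R/2$. Then there are clusters $(W,a',Q')$ and $(Y\setminus W,a,Q'')$, and an edge between them, with the following properties.*

(i) *Their radii are at most $15R/16$ and $R$, respectively.*

(ii) *Good trees for the two clusters, together with the edge, form a good tree for $(Y,a,Q)$.*

(iii) *Among the marked edges of $\Gamma[Y]$ with an end in $W$, the proportion with only one end in $W$ is at most $\gamma=192\ln(3M)/R$.*

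*Proof.* If $|Q|\ge R/8$ (case A), let $\Pi=Q$. Otherwise (case B), let $\Pi$ be a cheapest path from $a$ to a vertex with $h>R/2$, so that $|\Pi|>R/6$. Number the vertices of $\Pi$ as $p_0,p_1,\dots$, starting from the far end. Define

$$
\varepsilon(u,z)=\delta(u,z)+h(u)-h(z),\qquad \psi(z)=\min_s\,\bigl(s+\varepsilon(p_s,z)\bigr),\qquad W_r=\{z\in Y:\psi(z)\le r\}.
$$

The triangle inequality gives $\varepsilon(u,z)\ge\max\{0,\,2(h(u)-h(z))\}$. We need three properties of $\psi$.

(a) If $zz'$ is an edge of cost $c$, then $\psi(z')\le\psi(z)+c+h(z)-h(z')$. So $\psi$ changes by at most $6$ across an edge, and it does not increase along a cheapest path from $a$.

(b) If $z\in W_r$ and $s$ attains the minimum, then $s\le r$, and every cheapest path from $p_s$ to $z$ lies in $W_r$. This holds because $\varepsilon$ is nonnegative and additive along such a path.

(c) We have $\psi(p_k)=k$, because $\varepsilon(p_s,p_k)\ge4(k-s)$ for $s<k$.

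Fix an integer $r$ with $0\le r\le R/16$, and note that $r\le|\Pi|/2$. Put $W=W_r$, $a'=p_r$, and $Q'=p_r\cdots p_0$. The connecting edge is $p_{r+1}p_r$. By (b) and (c), $W$ is connected and does not contain $a$. By (a), cheapest paths from $a$ to $Y\setminus W$ avoid $W$, and the part $Q''$ of $Q$ outside $W$ is an initial segment. Thus $(Y\setminus W,a,Q'')$ is a cluster on which $h$ is unchanged.

In case A, $Q'$ is the part of $Q$ inside $W$. In case B, every $z\in W$ satisfies, with $s$ as in (b),

$$
h(z)\ge h(p_s)-(r-s)\ge h(p_0)-3r>5R/16, \tag{2.3}
$$

whereas $h<R/4$ on $Q$. So $W$ misses $Q$, all edges of $\Gamma[W]$ cost $3$, and $Q'$ is a shortest path of $\Gamma[W]$. In both cases $(W,a',Q')$ is a cluster in which no edge costs more than before. Its function $h'$ therefore satisfies, by (b),

$$
h'(z)\le2(r-s)+\delta(p_s,z)\le3(r-s)+h(z)-h(p_s). \tag{2.4}
$$

Consider the tree described in (ii). It contains $Q$, and the required distance bound holds on $Y\setminus W$. We check the bound on $W$, together with (i).

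In case A, $h(p_s)=2(|Q|-s)$, so (2.4) gives

$$
h'(z)\le h(z)-2|Q|+3r\le R-|Q|/2\le15R/16.
$$

The tree joins $a$ to $a'$ by $|Q|-r$ edges. It therefore joins $a$ to $z$ by at most $h(z)-|Q|+2r\le h(z)$ edges.

In case B, $h(p_s)=h(a')+3(r-s)$, so (2.3) and (2.4) give $h'(z)\le h(z)-h(a')\le11R/16$. The tree joins $a$ to $a'$ by at most $h(p_{r+1})+1\le h(a')$ edges, and hence joins $a$ to $z$ by at most $h(z)$ edges.

It remains to choose $r$ so that (iii) holds. If $\gamma\ge1$, take $r=0$. Otherwise $R>192$, and $q=\lfloor R/96\rfloor\ge R/192$. Let $\mu(r)$ count the marked edges of $\Gamma[Y]$ with an end in $W_r$. By (a), at most $\mu(r)-\mu(r-6)$ of them have only one end in $W_r$. If (iii) failed for all $r=0,6,\dots,6q$, we would have $\mu(0)\ge1$ and $\mu(6i-6)<(1-\gamma)\mu(6i)$ for $1\le i\le q$. This would give $1\le e^{-\gamma q}M\le1/3$, which is false. ∎

### 2.4. The basis

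We now apply Lemma 2.3 to the graph in which the weights of Lemma 2.2 serve as lengths.

**THEOREM 2.4.** *Let $B$ be a gradient matrix with at most $\Delta$ nonzeros per row, and let $F$ be as in section 2.2. There are a basis and an ordering of the remaining columns such that, for every local $A$, the symbolic Cholesky factor of $N$ has $O(F\log^5m)$ nonzeros. Moreover, $\operatorname{nnz}(Z_f)=O(F\log^3m)$. Both can be computed in polynomial time from $B$ and the ordering, if any, that defines $F$.*

*Proof.* For an edge $e$ of $G$, let $\ell(e)$ be the largest weight of its ends in $V$. Form $\Gamma$ by subdividing each $e$ into $\ell(e)$ *unit edges*, so that $M\le\Delta m^2$. Put $R_j=3M(15/16)^j$, and let $J=O(\log m)$ be the first index with $R_J<2$.

A *region of level $j$* is a component of $G_0[\{v:w(v)\le3R_j\}]$. At level $j$ we mark the unit edges that come from edges with $\ell(e)\le3R_j$. The ends in $V$ of such an edge lie in one region of level $j$, to which we say that its unit edges *belong*. At most $\Delta w(K)$ unit edges belong to a region $K$.

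*The tree.* The only cluster of level $0$ is the whole of $\Gamma$, rooted at the ground, with trivial $Q$. Given a cluster of level $j<J$, apply Lemma 2.3 with $R=R_j$ repeatedly to the part containing the root, for as long as the hypothesis holds. The sets $W$ that are split off, called *petals*, and the final remainder are the clusters of level $j+1$. Their radii are at most $R_{j+1}$, so the clusters of level $J$ are single vertices. The ground is always the root of its cluster, and hence never lies in a petal.

By (ii), the connecting edges form a spanning tree of $\Gamma$ that restricts to a good tree on every cluster. This tree omits at most one unit edge from each edge of $G$. The edges from which it omits none form a spanning tree $T$ of $G$, which is our basis.

For $e\notin T$, let $\hat e$ be the omitted unit edge, and let $j(e)$ be the last level at which the ends of $\hat e$ lie in a common cluster. The tree is good on that cluster, so

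$$
\sum_{v\in C_e\cap V}w(v)\ \le\ \sum_{t\in C_e}\ell(t)\ \le\ 2R_{j(e)}+1\ \le\ 3R_{j(e)}. \tag{2.5}
$$

In particular, $\hat e$ is marked at level $j(e)$. Since $C_e-0$ is connected, it lies in a single region $K_e$ of that level. For a region $K$ of level $j$, let $\nu_K$ be the number of nontree edges with $j(e)=j$ and $K_e=K$.

*The number of cycles in a region.* Let $W$ be a petal split from a cluster of level $j$. We claim that all marked edges with an end in $W$ belong to the same region. The ends in $W$ of two such edges are joined in $\Gamma[W]$ by a path with at most $R_j$ edges. Neither end is interior to an unmarked subdivided edge. If the path used an unmarked unit edge, it would therefore traverse a whole subdivided edge of length greater than $3R_j$, which is impossible. So the path is marked, and it avoids the ground. Marked unit edges that meet away from the ground belong to the same region, which proves the claim.

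Each edge $\hat e$ counted by $\nu_K$ has exactly one end in some petal at the moment that petal is split off. At a fixed level, the sets of marked edges considered in (iii) for different petals are disjoint. Summing (iii) over the petals whose marked edges belong to $K$ gives

$$
\nu_K\le\frac{192\ln(3M)}{R_j}\,\Delta\,w(K).
$$

Lemma 2.2 now yields one local and one global estimate:

$$
\nu_K=O(R_j\log^2m),\qquad \sum_{e\notin T}R_{j(e)}=O\bigl(J\,w(V)\log m\bigr)=O(F\log^3m). \tag{2.6}
$$

Together with (2.5), the second estimate bounds $\operatorname{nnz}(Z_f)$.

*The factor.* Each region of level $j+1$ lies in one of level $j$. After adding a root above level $0$, we obtain a tree of regions. Let $U_e$ consist of the regions of level at least $j(e)$ that meet $C_e$. This is a subtree with top $K_e$.

If $N_{ef}\ne0$ and $j(f)\ge j(e)$, then $C_e$ meets $C_f-0\subseteq K_f$, and so $K_f\in U_e\cap U_f$. By Lemma 2.1, ordering the nontree edges by decreasing level gives a factor with at most $\sum_e\sum_{K\in U_e}\nu_K$ nonzeros.

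Deleting $k$ vertices from a path or cycle leaves at most $k+1$ components. Hence $C_e$ meets at most $1+\#\{v\in C_e\cap V:w(v)>3R_i\}$ regions of level $i$. By (2.6), the geometric decay of $R_i$, and (2.5),

$$
\begin{aligned}
\sum_{K\in U_e}\nu_K&\le O(\log^2m)\Bigl(\sum_{i\ge j(e)}R_i+\sum_{v\in C_e\cap V}\ \sum_{i:\,3R_i<w(v)}R_i\Bigr)\\
&\le O(\log^2m)\Bigl(16R_{j(e)}+\frac{16}{3}\sum_{v\in C_e\cap V}w(v)\Bigr)=O(R_{j(e)}\log^2m).
\end{aligned}
$$

Summing over $e$ and using (2.6) again gives $O(F\log^5m)$. The separators are computable in polynomial time [13, 17], and the remaining steps are shortest path computations in $\Gamma$. ∎

**COROLLARY 2.5.** *If, in addition, $G_0$ is planar, then a basis can be found in polynomial time for which, with any local $A$, both $N$ and its Cholesky factor have $O(m\log^5m)$ nonzeros. The factorization takes $O(m^{3/2}\log^{15/2}m)$ operations.*

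*Proof.* Take $F=m$. The nonzeros of a column of the factor form a clique of the filled graph. A factor with $k$ nonzeros therefore has at most $\sqrt{2k}$ in each column, and is computed in $O(k^{3/2})$ operations. ∎

### 2.5. Discussion

Solves with $B_1$ and $B_1^T$ take $O(m)$ operations, because $T$ is a tree. Once $N$ has been factorized, each of the four preconditioners of [18] can therefore be applied with the exact $N$ in $O(F\log^5m)$ operations.

The basis and the ordering do not depend on the entries of $A$, so they can be kept throughout an interior point method. For the same reason, the basis does nothing to offset ill conditioning in $A$. For positive definite $A$ we have only $\kappa(N)\le\kappa(A)\operatorname{nnz}(Z_f)$, which follows from $Z_f^TZ_f\succeq I$ and the fact that the entries of $Z_f$ are $0$ or $\pm1$.

## 3. A lower bound for every basis

Now let $A$ be diagonal and positive. The common edges of two distinct fundamental cycles, if there are any, form a path, and so their contributions to $N_{ef}$ all have the same sign. Thus $N_{ef}\ne0$ exactly when $C_e$ and $C_f$ share an edge. We turn an arbitrary basis into an elimination ordering for $S$.

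**THEOREM 3.1.** *Let $B$ be a gradient matrix with at most $\Delta$ nonzeros per row, and let $A$ be diagonal and positive. Then every basis satisfies $\Phi=O(m+\operatorname{chol}(N))$. If the ground also has degree at most $\Delta$, then every basis satisfies $\Phi=O(m+\operatorname{nnz}(N))$.*

*Proof. Two reductions.* Split $G$ into its blocks, that is, its maximal nonseparable subgraphs. The tree $T$ restricts to a spanning tree of each block, and $N$ is the direct sum of the corresponding matrices. In each block, treat the vertex nearest to $0$ as the ground. If we eliminate the blocks from the outside inward, each in its own best order, then restoring these local grounds adds at most one nonzero to each column of the factor. It is therefore enough to treat nonseparable $G$.

Suppose next that $G$ has at least three vertices and that some $v\in V$ has degree $2$. One of its edges lies in $T$; contract it. The graph remains nonseparable, and the other degrees are unchanged. The pattern of $N$ is also unchanged, because the two edges at $v$ lie on the same cycles. On $G_0$, the contraction amounts to eliminating $v$, at a cost of at most three nonzeros. Graphs with two vertices have $\Phi=1$. We may thus assume that $G$ is nonseparable with at least three vertices, and that every vertex of $V$ has degree at least $3$.

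*The lengths of the cycles.* Let $v\in C_e\cap V$, let $t,t'$ be the edges of $C_e$ at $v$, and let $t''$ be a third edge at $v$. Some cycle contains $t$ and $t''$, and so contains exactly one of $t,t'$. That cycle is a sum of fundamental cycles modulo $2$. Hence some $C_f$ contains exactly one of $t,t'$, and $v$ is an end of the path shared by $C_e$ and $C_f$. Each $f$ accounts for at most two vertices $v$, so

$$
\sum_{e\notin T}|C_e\cap V|\le2\operatorname{nnz}(N). \tag{3.1}
$$

*A host tree.* Root $T$ at $0$. For $v\in V$, let $\lambda(v)$ be the number of fundamental cycles containing the edge from $v$ to its parent. List the children of $v$ as $u_1,\dots,u_k$, with $\lambda(u_1)\le\dots\le\lambda(u_k)$. Replace $v$ by an upward path $v^0,v^1,\dots,v^k$, and make $v^i$ the parent of the top node of the path replacing $u_i$.

Call a fundamental cycle *global* if it passes through $0$, and *internal* otherwise. Let $H$ be a chordal graph on the global cycles in which any two that share an edge are adjacent. Represent $H$ by subtrees $D_e$ of a rooted tree $\mathcal T_0$. For each child $u$ of the ground, the cycles through the tree edge $0u$ form a clique of $H$, so their subtrees have a common node. Make this node the parent of the top node of the path replacing $u$. The result is a rooted tree $\mathcal T$.

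We define two families of subtrees of $\mathcal T$.

- For $v\in V$, let $P_v$ consist of $v^0,\dots,v^k$ and, unless $v$ is a child of the ground, the parent of $v^k$.
- If $e=uv$ gives an internal cycle, let $U_e$ be the path from $u^0$ to $v^0$. If $C_e$ is global, let $U_e$ be the union of $D_e$ with the paths from $v^0$ up to $\mathcal T_0$, for the ends $v\in V$ of $e$. This union is connected by the choice of attachment nodes.

Assign each nontree edge to one of its ends in $V$. Represent $v$ by the union of $P_v$ and the subtrees $U_e$ assigned to it, which is again a subtree. Adjacent vertices of $G_0$ have intersecting representatives. By Lemma 2.1, $\Phi$ is at most $m$ plus the number of intersecting pairs among all the $P_v$ and $U_e$.

*Counting the pairs.* Two sets $P_u,P_v$ meet only for a parent and its child, which gives at most $m$ pairs. If $P_v$ meets $U_e$, then $v$ or its parent lies in $C_e\cap V$. By (3.1), this gives at most $2\Delta\operatorname{nnz}(N)$ pairs.

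If the subtrees of two global cycles meet, then either they meet in $\mathcal T_0$ or the cycles share a tree edge at the ground. In both cases the cycles are adjacent in $H$.

In each remaining pair, Lemma 2.1 shows that the top $v^i$ of some internal $U_e$ lies in the other subtree $U_f$. Here $i\ge1$, and $C_e$ contains the tree edge $vu_i$. Moreover, either $f$ is incident to $v$, or $C_f$ contains one of the tree edges $vu_1,\dots,vu_i$. By the ordering of the children, there are at most $\Delta\lambda(u_i)$ such $f$. Since $\lambda(u_i)$ is at most the number of nonzeros in row $e$ of $N$, these pairs number at most $\Delta\operatorname{nnz}(N)$. Altogether,

$$
\Phi\le2m+3\Delta\operatorname{nnz}(N)+|E(H)|.
$$

For the first assertion, let $H$ be the restriction of an optimal filled graph of $N$, so that $|E(H)|\le\operatorname{chol}(N)$. For the second, let $H$ be complete. Each global cycle contains one of at most $\Delta$ tree edges at the ground, and $\lambda(u)^2\le\operatorname{nnz}(N)$ for every $u$. Hence $|E(H)|\le\Delta^2\operatorname{nnz}(N)$. ∎

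Theorem 2.4 with $F=\Phi$ and Theorem 3.1 together prove (1.3) and its variant for $\operatorname{nnz}(N)$.

*Remark 3.2.* When $G_0$ is a square grid, $\Phi=\Omega(m\log m)$ [14]. Every basis then has $\operatorname{chol}(N)=\Omega(m\log m)$, so the storage bound of Corollary 2.5 is optimal up to a factor $O(\log^4m)$. The grid also shows why the second assertion of Theorem 3.1 restricts the ground. If every grid vertex is joined to the ground and $B_1=I$, then $\operatorname{nnz}(N)=O(m)$.

**COROLLARY 3.3.** *On connected graphs with $m+1$ vertices and maximum degree at most $\Delta$, the least number of pairs of fundamental cycles sharing an edge can be approximated, by an explicit spanning tree, within a factor $O(\log^9m)$ in polynomial time.*

*Proof.* Split the graph into blocks and suppress vertices of degree $2$ as above. This preserves the optimum, and trees lift back with the same count. In a block with two vertices all trees are equivalent.

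In any other block, choose a ground and take $A=I$. All degrees are at least $3$, so the number of fundamental cycles is at least a constant fraction of the number of vertices. By the argument for (3.1), each of them shares an edge with another. For every tree of the block, the number of pairs is therefore of the same order as $m+\operatorname{nnz}(N)$, where $m$ and $N$ now refer to that block.

For graphs of bounded degree, Agrawal, Klein, and Ravi [2] compute in polynomial time an ordering with $F=O(\Phi\log^4m)$. Theorems 2.4 and 3.1 give the result. ∎

## 4. Examples

Throughout this section $A$ is diagonal and positive.

### 4.1. Short cycles are not enough

*Example 4.1.* Take two complete binary trees of equal depth, join their leaves in left-to-right order by a matching, and ground one root. Let $T$ consist of both trees and one matching edge. Every fundamental cycle has $O(\log m)$ edges, so $\operatorname{nnz}(Z_f)=O(m\log m)$. But every fundamental cycle contains the chosen matching edge, so $N$ is a full matrix of order $\Omega(m)$. The graph is planar with maximum degree $3$, and Corollary 2.5 supplies another basis with $\operatorname{nnz}(N)=O(m\log^5m)$.

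### 4.2. Matrices for which every basis loses

A single construction shows that neither the logarithmic factor nor the gradient structure can be dropped from Theorem 2.4.

**LEMMA 4.2.** *Let $D\in\mathbb R^{p\times q}$ have rank $p$, where $1\le p<q$, and at most $d$ nonzeros in each row and column. Suppose that each nonzero vector in $\ker D$ has at least $g$ nonzeros. Then there is a matrix $B$ of full rank, with $m=p+q(q-1)$ rows and at most $\max\{2d,4\}$ nonzeros in each row and column, such that $\Phi=O(m)$ and*

$$
\operatorname{nnz}(N)\ge(q-p)(gq-1)\quad\text{for every basis.}
$$

*If $D$ is a gradient matrix, then so is $B$.*

*Proof.* Write $D=D_+-D_-$, splitting it into its entrywise positive and negative parts. Let $B'$ be the matrix of the equations

$$
D_+\boldsymbol\xi_1-D_-\boldsymbol\xi_q=0,\qquad \boldsymbol\xi_{i+1}-\boldsymbol\xi_i=0\quad(1\le i<q)
$$

in the unknowns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_q\in\mathbb R^q$, and put $B=[B'\ B']$. The statements about rows, columns, and gradient structure follow by inspection. The null vectors of $B'$ are $(\boldsymbol\xi,\dots,\boldsymbol\xi)$ with $D\boldsymbol\xi=0$. So $B'$ has full row rank, and each of its nonzero null vectors has at least $gq$ nonzeros.

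In the graph of $|B||B|^T$, the difference equations form $q$ paths. Eliminating their interior vertices costs $O(q^2)$ nonzeros and leaves at most $3q$ vertices. Hence $\Phi=O(q^2)=O(m)$.

A basis of $B$ consists of one copy of each column in a basis of $B'$. If $j$ is a basic column and $j'$ is its other copy, then $\boldsymbol e_{j'}-\boldsymbol e_j$ is a column of $Z_f$. Each of the $q-p$ nonbasic columns of $B'$ also gives a column $\boldsymbol z$ of $Z_f$, and $z_j\ne0$ for at least $gq-1$ basic indices $j$. For each such $j$, the matrix $N$ has the entry $\boldsymbol z^TA(\boldsymbol e_{j'}-\boldsymbol e_j)=-A_{jj}z_j\ne0$. ∎

**THEOREM 4.3.** *For infinitely many $m$ there are matrices $B$ with $\Phi=O(m)$ of each of the following kinds.*

(a) *Gradient matrices, with all degrees in $G$ at most $6$, for which every basis has $\operatorname{nnz}(N)=\Omega(m\log m)$.*

(b) *Matrices with at most $12$ nonzeros in each row and column, for which every basis has $\operatorname{nnz}(N)=\Omega(m^{3/2})$.*

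*Proof.* For (a), take a connected cubic graph with $q$ edges and girth $\Omega(\log q)$, which exists for infinitely many $q$ [10]. Let $D$ be its incidence matrix with one row deleted. The support of a nonzero null vector contains a cycle, so Lemma 4.2 applies with $g=\Omega(\log q)$ and $q-p>q/3$.

For (b), we use Gallager's codes [11]. For infinitely many $q$ there is a $0$–$1$ matrix of size $(q/2)\times q$, with three ones per column and six per row, in which any $cq$ or fewer columns are independent modulo $2$. Here $c>0$ is an absolute constant. Such columns are also independent over $\mathbb R$, since a dependence could be scaled to have coprime integer coefficients and then reduced modulo $2$. Delete redundant rows to obtain $D$. Then $g\ge cq$ and $q-p\ge q/2$. ∎

### 4.3. General sparse constraints

The loss in Theorem 4.3(b) is the largest possible, up to a logarithm. This follows from a dissection argument of the kind used in [19, 21].

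**PROPOSITION 4.4.** *Every $B$ with at most $\Delta$ nonzeros per row has a basis for which $\operatorname{chol}(N)=O(m\sqrt\Phi\log m)$ for all positive diagonal $A$. Since $\Phi\ge m$, this is $O(\Phi\sqrt m\log m)$.*

*Proof.* Dissect the graph of $|B||B|^T$ as in Lemma 2.2, with $F=\Phi$. Assign each column to the shallowest piece $P$ whose separator contains one of its nonzero rows. These rows form a clique, so they all lie in $P$. By (2.2), each piece receives $O(\sqrt\Phi)$ columns.

Choose a basis greedily, visiting the pieces in postorder. Suppose that a column assigned to $P$ is rejected. Each earlier column is either assigned to $P$ or one of its descendants, or supported on rows outside $P$. The corresponding column of $Z_f$ therefore involves only columns of the first kind. Consequently $N_{ef}\ne0$ only if the pieces of $e$ and $f$ are nested.

Apply Lemma 2.1, taking $U_e$ to be the piece of $e$ together with its descendants. Each of the at most $\Delta m$ columns of the factor has $O(\sqrt\Phi\log m)$ nonzeros. ∎

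## 5. Conclusion

For gradient matrices with boundedly many nonzeros per row and positive diagonal $A$, the null-space method with the best fundamental basis and the Schur complement method need the same storage for their Cholesky factors, up to a polylogarithmic factor and a linear term. In particular, on planar graphs of bounded degree the null-space matrix can always be made nearly linear in size. For general sparse constraints the worst loss is of order $\sqrt m$, up to a logarithm.

The worst loss for gradient matrices lies between $\log m$ and $\log^5m$, and its exact order remains open. Our bounds are asymptotic, and we have not tested the construction numerically. It would also be useful to know whether, for strongly varying diagonal $A$, a single basis can make $N$ both sparse and well conditioned after diagonal scaling.
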